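# Limits of Improving Spectral Solutions by Quadratic Moment Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn latent variable models quickly, but can return invalid parameters. Shaban et al. (2015) repair them with an exterior point method that minimizes the Frobenius distance to the empirical third moment. We study how accurate this approach can be in $\ell_1$, for three-view models with a fixed number $k$ of hidden states, a large number $n$ of symbols, and $N$ samples.

First, refinement can destroy a good spectral solution. For $k\ge3$ and large $N$, we construct a full-rank model on which, with probability 0.9, the spectral solution has error $O(\sqrt{n/N})$ while every nonnegative stationary point of the refinement, for all penalty parameters, has error $\Omega(\min\{1,\sqrt{n^3/N}\})$. This is the rate of the raw histogram.

Second, replacing the Frobenius norm by another fixed quadratic loss helps very little. Take any weight matrix with condition number at most $n^B$, and let $k\ge k_0(B,\epsilon)$. Then there is a full-rank model at which the best valid fit has error at least $n^{3/2-\epsilon}/\sqrt N$ as $N\to\infty$. For weights that are invariant under relabeling the symbols of each view, we prove an asymptotic bound of order $n^{3/2}/\sqrt N$ for a two-state hidden Markov model, with no assumption on the condition number.

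## 1 INTRODUCTION & RELATED WORK

Multi-view models and hidden Markov models (HMMs) describe large joint distributions with few parameters. The histogram of three observations, each taking $n$ values, needs about $n^3$ samples to be accurate in total variation. A three-view model with $k$ hidden states has about $3kn$ parameters, and a learning algorithm should turn this saving in parameters into a saving in data.

Spectral algorithms recover the parameters from low-order moments (Hsu et al., 2009; Anandkumar et al., 2012, 2014). Their output is often passed to a second, iterative stage. Zhang et al. (2014) use expectation maximization. Shaban et al. (2015) minimize the squared residual of the third moment, an objective that remains defined when the spectral estimate has negative entries. They prove that their method ends near the valid parameter set and report gains on small training sets. They do not bound its statistical error.

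Least squares is known to suit count data imperfectly. Efficient moment matching uses weights that depend on the unknown distribution (Hansen, 1982), and Chi and Kolda (2012) find experimentally that least squares is inferior to likelihood for sparse count tensors. For two views, sample sizes nearly linear in $n$ suffice (Jain and Orlitsky, 2020; Chhor et al., 2024).

The closest work is that of Tang et al. (2026). They prove a minimax $\ell_1$ lower bound of order $\sqrt{kn/N}$ for multi-view models, and nearly attain it, under additional conditions, by rescaling the tensor before a spectral fit. Their scalings depend on the model or on the data. In a different problem, community recovery in sparse multilayer networks, Zhou and Zhu (2026) prove that unregularized least squares loses a factor $\log n/\log\log n$ in the number of layers.

These results do not say whether least squares refinement can be worse than its own initializer, or whether some well-chosen fixed weighting could replace data-dependent scaling. We address both questions.

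### 1.1 EXTERIOR POINT REFINEMENT

A three-view model has weights $w_h$ and observation matrices $U^1,U^2,U^3\in\mathbb R^{n\times k}$ with columns $u_h^t$. Its joint distribution is
$$\mathcal M=\sum_h w_h\,u_h^1\otimes u_h^2\otimes u_h^3 .$$
Let $\hat{\mathcal M}$ be the empirical distribution of $N$ independent triples. For a candidate parameter vector $v$, let $\mathcal Q(v)$ be its tensor, let $s(v)$ list its column sums and the sum of its weights, and let $|v|_-$ be its total negative mass. Shaban et al. (2015) consider
$$\text{minimize }\tfrac12|\hat{\mathcal M}-\mathcal Q(v)|^2\quad\text{s.t. } v\ge0,\ s(v)=\mathbf 1, \tag{1}$$
where $|\cdot|$ is the Frobenius norm. Starting from the spectral solution, they apply forward-backward splitting to
$$\tfrac12|\hat{\mathcal M}-\mathcal Q(v)|^2+\tfrac{\lambda_1}{2}|s(v)-\mathbf 1|^2+\lambda_2|v|_- . \tag{2}$$
Their Theorem 7 states that the convergence point is nonnegative when the iterates are bounded and the penalties are large enough.

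We call $v$ a **refined solution** if it is a KKT point of (1), or a nonnegative stationary point of (2) for some $\lambda_1,\lambda_2\ge0$. A lower bound for all refined solutions is unaffected by initialization, step sizes, or cross-validation of the penalties.

### 1.2 THE RESULTS

We measure error by $\|\mathcal Q-\mathcal M\|_1$. When $\mathcal Q$ is a distribution, this is within a factor of two of the expected test error used by Shaban et al.

Sections 2 and 3 compare the two stages on one explicit model, at finite sample sizes. For fixed $k\ge3$, large $n$, and $N$ of order $n^3$, the spectral solution has error $O(1/n)$ and every refined solution has error $\Omega(1)$, with probability 0.9.

Section 4 allows any quadratic loss chosen before seeing the data, including losses that couple different cells. For polynomially conditioned losses and sufficiently many hidden states, the exponent $3/2$ of $n$ in the worst-case error cannot be lowered by any fixed amount. The results of that section concern global minimizers over valid models in the limit $N\to\infty$.

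### 1.3 BASICS AND NOTATION

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The noise is $\mathcal E=\hat{\mathcal M}-\mathcal M$, and $\mathbb E|\mathcal E|^2\le1/N$. The slice of a tensor $\mathcal A$ with first index $i$ is $\mathcal A_i$. The rank-$k$ SVD truncation of a matrix $X$ is $[X]_k$, and $\operatorname{sym}X=(X+X^\top)/2$.

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $k$. For matrices, $O(\cdot)$ refers to the operator norm. Symbols introduced in a proof are local to it.

## 2 A MODEL THAT METHOD OF MOMENTS LEARNS WELL

### 2.1 THE MODEL

Fix $k\ge2$, $\gamma\in(0,1)$, and an even $d$ with $(k+2)d\le n$. The states are $h=0,\dots,k-1$, with $w_h\propto h+1$.

In view 1, choose disjoint blocks $J,I_0,\dots,I_{k-1},I_\emptyset$ of $d$ symbols each. Let $u_h^1$ be uniform on $J\cup I_h$. The block $I_\emptyset$ is never observed.

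Views 2 and 3 use the *frequent* symbols $1,\dots,\max\{2,k-1\}$ and a disjoint block $L$ of $d$ *rare* symbols. With $f$ uniform on $L$, set
$$\begin{aligned}
u_0^2=u_0^3&=u:=\gamma d^{-1/2}e_1+(1-\gamma d^{-1/2})f,\\
u_1^2&=\tfrac12(e_1+e_2),\qquad u_1^3=e_1,\\
u_h^2=u_h^3&=e_h\qquad(h\ge2).
\end{aligned} \tag{3}$$
After its columns are scaled to unit length, each $U^t$ has condition number $O(1)$.

### 2.2 THE SPECTRAL STAGE

We analyze Algorithm 1 of Shaban et al. (2015). Running it on samples requires some conventions: we use rank-$k$ pseudoinverses, symmetrize before eigendecompositions, and match states across views by sorting the estimated weights.

Let $\hat P_{ab}$ be the empirical joint distribution of views $a$ and $b$. For each view $t$, with other views $a,b$, set
$$C_a=\hat P_{tb}[\hat P_{ab}]_k^+,\qquad C_b=\hat P_{ta}[\hat P_{ba}]_k^+,\qquad B(x)=C_a\,\hat{\mathcal M}(\cdot,\cdot,x)\,C_b^\top ,$$
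where $x$ is contracted with view $t$. Write $[\operatorname{sym}B(\mathbf 1)]_k=V\Sigma V^\top$, $S=V\Sigma^{-1/2}$ and $\hat m=B(\mathbf 1)\mathbf 1$.

Draw a standard Gaussian vector $\eta$. Let $\tilde U$ hold the eigenvectors of $S^\top\operatorname{sym}B(\eta)S$, with signs chosen so that $\tilde U^\top S^\top\hat m\ge0$. Return
$$\hat w=(\tilde U^\top S^\top\hat m)^2,\qquad \hat U^t=V\Sigma^{1/2}\tilde U\operatorname{diag}(\hat w)^{-1/2},$$
where the square is entrywise, and average the three copies of $\hat w$.

**Theorem 1.** *Let $k\ge3$, $d\ge C$ and $N\ge d^3$. On model (3), with probability at least 0.95, the spectral stage estimates the weights and every column of every $U^t$ with $\ell_1$ error $O(\sqrt{d/N})$.*

The proof is in the Appendix. Clipping negative entries and renormalizing at most doubles each error, so it gives a valid model with $\|\mathcal Q-\mathcal M\|_1=O(\sqrt{d/N})$.

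## 3 REFINEMENT DESTROYS THE SOLUTION

State 0 emits symbol 1 with probability $\gamma/\sqrt d$. This is negligible in $\ell_1$, but it is a constant fraction of the Euclidean length of $u$. Least squares therefore uses state 0 to explain the sampling noise of state 1, and pays for this on $d^3$ rare cells that its objective barely sees. The spectral stage escapes when $k\ge3$, because the other states span all frequent coordinates in each view.

**Theorem 2.** *For every $k\ge2$ there are $\gamma\in(0,1)$ and $d_0$ such that the following holds on model (3) when $d\ge d_0$ and $N\ge\gamma^{-4}d^3$. With probability at least 0.95, every refined solution $v$ satisfies*
$$\|\mathcal Q(v)-\mathcal M\|_1>\gamma^4\sqrt{d^3/N}.$$

The proof is in the Appendix. Choosing the largest even $d$ with $(k+2)d\le n$ and $d^3\le\gamma^4N$ gives the following.

**Corollary 3.** *For $k\ge2$ and $n,N\ge C$ there is a full-rank model on which, with probability at least 0.9, every refined solution has error at least $c\min\{1,\sqrt{n^3/N}\}$. If $k\ge3$, then on the same event the clipped and renormalized spectral solution has error at most $C\min\{N^{-1/3},\sqrt{n/N}\}$.*

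The lower bound has the right order.

**Proposition 4.** *On every $k$-state model, a global minimizer of (1) has expected error at most $2\min\{1,\sqrt{n^3/N}\}$.*

*Proof.* The true parameters are feasible, so $|\mathcal Q-\mathcal M|\le2|\mathcal E|$. Now use $\|\cdot\|_1\le n^{3/2}|\cdot|$ and the fact that $\mathcal Q$ is a distribution. □

## 4 OTHER QUADRATIC LOSSES

For a positive definite $n^3\times n^3$ matrix $W$, let $|x|_W^2=\langle x,Wx\rangle$. These losses include cell weights, added residuals of lower-order moments, and the maximum mean discrepancy of any strictly positive definite kernel. They keep the two features that motivate (1): they are defined outside the feasible set, and they use the data only through $\hat{\mathcal M}$.

### 4.1 MULTI-VIEW MODELS

Let $\mathcal Q_N$ minimize $|\hat{\mathcal M}-\mathcal Q|_W$ over valid $k$-state models. Call a model *regular* if all its parameters are positive and each $U^t$ has full column rank. The following asymptotics are standard.

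**Proposition 5.** *At a regular model, let $\Pi$ be the $W$-orthogonal projection onto the tangent space of the model class. Let $\mathcal G$ be a centered Gaussian tensor whose covariance, in vectorized form, is $\operatorname{diag}(\mathcal M)-\mathcal M\mathcal M^\top$. Then*
$$\operatorname{risk}(W,\mathcal M):=\lim_{N\to\infty}\sqrt N\,\mathbb E\|\mathcal Q_N-\mathcal M\|_1=\mathbb E\|\Pi\mathcal G\|_1 .$$
*The risk is at most $n^{3/2}$ for $W=I$, and at most $\sqrt{3kn}$ for $W=\operatorname{diag}(\mathcal M)^{-1}$.*

Thus every regular model has a weighting with risk $O(\sqrt n)$. The next theorem shows that no single polynomially conditioned weighting does much better than $W=I$ on all of them.

**Theorem 6.** *For all $B,\epsilon>0$ there is $k_0$ with the following property. Let $k\ge k_0$ and $n\ge n_0(k,B,\epsilon)$. For every $W$ with condition number at most $n^B$, some regular $k$-state model satisfies*
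$$\operatorname{risk}(W,\mathcal M)\ge n^{3/2-\epsilon}.$$

A general $W$ may nearly ignore any given small block of cells, so the noise must be placed on a block whose size is adapted to $W$. The proof selects this size by an extremal argument. It then shows that either the block could be shrunk further, or its noise is aligned with many tangent directions that are costly in $\ell_1$. The resulting models are regular but close to rank deficient. Both proofs are in the Appendix.

### 4.2 HIDDEN MARKOV MODELS

Call $W$ *label invariant* if it commutes with every permutation of the symbols of any one view. Examples are the squared Frobenius norm plus any nonnegative combination of squared norms of marginals. For these weights, two states suffice and no condition number bound is needed.

**Theorem 7.** *For every sufficiently large even $n$ there is a stationary two-state HMM, with positive emissions and switching probability $1/4$, whose distribution $\mathcal M$ of triples satisfies*
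$$\operatorname{risk}(W,\mathcal M)\ge c\,n^{3/2}$$
*for every label invariant $W$. This holds whether the fit ranges over two-state HMMs or over two-state three-view models.*

The proof is in the Appendix.

## 5 CONCLUSION

In the worst case, the exterior point refinement of a multi-view model needs as many samples as the histogram, even when its spectral initializer is far more accurate. This does not conflict with the feasibility guarantee of Shaban et al., or with their experiments on small alphabets. It shows that finding a different nonnegative stationary point cannot improve the worst-case rate.

Under the assumptions of Theorems 6 and 7, changing to another fixed quadratic loss does not recover the $\sqrt{n/N}$ rate either. This supports data-dependent weights such as those of Tang et al. (2026). We leave open whether Theorem 6 holds without the condition number bound, for well-conditioned models, or at sample sizes polynomial in $n$.

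## Appendix

### A.1 Stability of the decomposition

Vectors $\phi_h^t$ are *duals* of a model if $\langle\phi_h^t,u_g^t\rangle=1[g=h]$. The next lemma is the usual simultaneous diagonalization argument (Leurgans et al., 1993), carried out in $\ell_1$.

**Lemma 8.** *Let $\mathcal M$ have positive weights and duals $\phi_h^t$. Let $\mathcal Q=\sum_{h}m_h\,y_h^1\otimes y_h^2\otimes y_h^3$ have $k$ terms, with $m_h\ge0$ and probability vectors $y_h^t$. If $e=\|\mathcal Q-\mathcal M\|_1\le1/C$, then after relabeling, $|m_h-w_h|+\|y_h^t-u_h^t\|_1\le Ce$ for all $h,t$. Here $C$ depends only on $k$, $\min_h w_h$ and $\max\|\phi_h^t\|_\infty$.*

*Proof.* Let $A_t=(\langle\phi_h^t,y_g^t\rangle)_{h,g}$. Summing out view 3 gives
$$A_1\operatorname{diag}(m)A_2^\top=\operatorname{diag}(w)+O(e).$$
The three factors on the left are bounded, so they have bounded inverses.

Now contract view 3 with $\psi=\sum_h h\phi_h^3$ instead, and multiply by the inverse of the preceding matrix. This gives
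$$A_1\operatorname{diag}(\langle\psi,y_g^3\rangle)A_1^{-1}=\operatorname{diag}(0,\dots,k-1)+O(e).$$
The eigenvalues on the right are separated. Hence, after relabeling, $A_1$ is diagonal up to $O(e)$, and then so is $A_2$.

Contract view 2 with $\phi_h^2$ and sum out one other view. For $t=1,3$ this gives $m_h(A_2)_{hh}\,y_h^t=w_hu_h^t+O(e)$ in $\ell_1$. Comparing total masses yields $y_h^t=u_h^t+O(e)$. The case $t=2$ is symmetric. Then $(A_2)_{hh}=1+O(e)$, so $m_h=w_h+O(e)$. □

### A.2 Proof of Theorem 1

Discard symbols of probability zero. Put $\varepsilon=\sqrt{d/N}$ and $\Omega=\operatorname{diag}(w)$. Let $D_1=\sqrt d\,I$. For $t=2,3$, let $D_t$ be diagonal, equal to $1$ on frequent symbols and to $\sqrt d$ on $L$.

The matrices $F_t=D_tU^t$ have singular values $\asymp1$. Let $\mathscr S_t$ be the column space of $U^t$. Since $k\ge3$, for $t=2,3$ it is spanned by $f$ and the frequent coordinates. So in every view, $D_t$ preserves $\mathscr S_t$ and equals $\sqrt d\,I$ on $\mathscr S_t^\perp$.

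**Lemma 9.** *Suppose $D_aXD_b=X_0+O(\varepsilon)$, where $X_0$ has column space $\mathscr S_a$, row space $\mathscr S_b$, and nonzero singular values $\asymp1$. Then $D_b^{-1}[X]_k^+D_a^{-1}=X_0^++O(\varepsilon)$.*

*Proof.* Write $\tilde X=D_aXD_b$ in blocks according to $\mathscr S\oplus\mathscr S^\perp$. The Schur complement of its leading block is $O(\varepsilon)$, and subtracting it from the trailing block leaves rank $k$. Undoing the scaling gives $\sigma_{k+1}(X)\lesssim\varepsilon/d$.

Let $\mathscr V$ be the top $k$ right singular space of $X$. For $x\perp\mathscr V$ and $g=D_b^{-1}x$,
$$|\tilde Xg|\le\sqrt d\,|Xx|\lesssim\varepsilon|g|.$$
So $D_b^{-1}\mathscr V^\perp$ is within angle $O(\varepsilon)$ of $\mathscr S_b^\perp$. Its orthogonal complement $D_b\mathscr V$ is therefore the graph of a map $K:\mathscr S_b\to\mathscr S_b^\perp$ of norm $O(\varepsilon)$. It follows that $D_b^{-1}\mathscr V$ is the graph of $KD_b^2/d$, which is also $O(\varepsilon)$.

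The same holds for the left singular space $\mathscr U$. With orthonormal bases $R_a$ of $D_a^{-1}\mathscr U$ and $R_b$ of $D_b^{-1}\mathscr V$,
$$D_b^{-1}[X]_k^+D_a^{-1}=R_b(R_a^\top\tilde XR_b)^{-1}R_a^\top=X_0^++O(\varepsilon).\qquad\square$$

Below we intersect a bounded number of events, with constants chosen so that their total failure probability is at most 0.05.

*Pair moments.* We have $u_h^t(i)(D_t)_{ii}^2\le1$ for all $h,t,i$. Hence, for unit vectors $x,y$, the quantity $x^\top D_a\hat P_{ab}D_by$ is an average of independent variables bounded by $d$, with second moment at most 1. Bernstein's inequality over $1/4$-nets of size $e^{O(d)}$ gives
$$D_a\hat P_{ab}D_b=F_a\Omega F_b^\top+O(\varepsilon+d^2/N)=F_a\Omega F_b^\top+O(\varepsilon).$$
By Lemma 9, $\tilde C_a:=D_tC_aD_a^{-1}=F_tF_a^++O(\varepsilon)$, and likewise for $b$. Using $|D_t^{-1}\mathbf 1|\lesssim1$,
$$D_tB(\mathbf 1)D_t=F_t\Omega F_t^\top+O(\varepsilon),\qquad D_t\hat m=F_tw+O(\varepsilon).$$

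*The random slice.* Put $\zeta=(U^t)^\top\eta$. Let $\varsigma=d^{-1/2}$ if $t=1$, and $\varsigma=1$ otherwise. The columns of $U^t$ have length $O(\varsigma)$ and pairwise distances $\asymp\varsigma$. So we may assume that the entries of $\zeta$ are $O(\varsigma)$ and have gaps $\gtrsim\varsigma$.

The matrix $Z=D_a\mathcal E(\cdot,\cdot,\eta)D_b$ satisfies $\mathbb E(x^\top Zy)^2\le1/N$ for fixed unit $x,y$. By Markov's inequality, $Z=O(d/\sqrt N)$. Projected onto $\mathscr S$ on one side it is $O(\varepsilon)$, and on both sides it is $O(N^{-1/2})$. Therefore
$$\tilde C_aZ\tilde C_b^\top=O(N^{-1/2}+\varepsilon^2+\varepsilon^2dN^{-1/2})=O(\varepsilon\varsigma),$$
and $D_tB(\eta)D_t=F_t\Omega\operatorname{diag}(\zeta)F_t^\top+O(\varepsilon\varsigma)$.

*Recovery.* Apply Lemma 9 to $X=\operatorname{sym}B(\mathbf 1)$. It shows that $\Sigma$ is positive and that $\tilde S=D_t^{-1}S$ is $O(1)$. Since $S^\top XS=I$, the matrix $R=\tilde S^\top F_t\Omega^{1/2}$ satisfies $RR^\top=I+O(\varepsilon)$. Moreover,
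$$S^\top\operatorname{sym}B(\eta)S=R\operatorname{diag}(\zeta)R^\top+O(\varepsilon\varsigma).$$
Thus $\tilde U=R+O(\varepsilon)$ up to order and signs. Since $R^\top S^\top\hat m=w^{1/2}+O(\varepsilon)$ and the weights are separated, our conventions select the correct order and signs, and $\hat w=w+O(\varepsilon)$.

Finally, $V\Sigma^{1/2}=XS$ gives
$$D_t\hat U^t=(D_tXD_t)\tilde S\tilde U\operatorname{diag}(\hat w)^{-1/2}=F_t+O(\varepsilon).$$
The theorem follows from $\|x\|_1\le|D_t^{-1}\mathbf 1|\,|D_tx|$. □

### A.3 Proof of Theorem 2

Normalize the columns of a refined solution, so that $\mathcal Q=\sum_hm_h\,y_h^1\otimes y_h^2\otimes y_h^3$ with probability vectors $y_h^t$. Put
$$\mathcal R=\hat{\mathcal M}-\mathcal Q,\qquad Y_h=y_h^2\otimes y_h^3,\qquad \tau_h=\langle\mathcal R,y_h^1\otimes Y_h\rangle.$$

**Lemma 10.** *Suppose all $m_h>0$ and $|\sum_hm_h-1|\le\frac12\min_hm_h$. Then*
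$$\langle\mathcal R_i,Y_h\rangle\le\tau_h,\quad\text{with equality if }y_h^1(i)>0, \tag{4}$$
*and likewise in views 2 and 3. Moreover, $\tau_h=\theta_h\tau$ for a common $\tau$ and some $\theta_h\in[1/2,2]$.*

*Proof.* At a nonnegative stationary point of (2), each partial derivative of the smooth part is nonnegative, and it vanishes at positive coordinates. The sum penalty contributes equally to all coordinates of a column. So $\langle\mathcal R_i,Y_h\rangle$ attains its maximum over $i$ at every point of the support of $y_h^1$, which is (4). The same argument applies to (1).

Stationarity in the weights makes all $\tau_h$ equal for (1), and zero for (2) with $\lambda_1=0$. Suppose $\lambda_1>0$. Let $a_h$ be the fitted weights, $a$ their sum, and $s_{ht}$ the column sums. Stationarity under scaling a weight or a column gives
$$m_h\tau_h=\lambda_1a_h(a-1)=\lambda_1s_{ht}(s_{ht}-1).$$
So every $s_{ht}-1$, and hence every $m_h-a_h$, has the sign of $a-1$. It follows that $|m_h-a_h|\le|\sum_gm_g-1|$. Take $\tau=\lambda_1(a-1)$ and $\theta_h=a_h/m_h$. □

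We choose $\gamma$ small in terms of $k$, and then $d_0$ large in terms of $k$ and $\gamma$. Implicit constants do not depend on $\gamma$. Put $\rho=d^{-3/2}$ and $\delta=\sqrt{d^3/N}\le\gamma^2$.

**Step 1: the random event.** Split $J$ into $d/2$ fixed pairs $p=(i,i')$. Since $\mathcal M_i=\mathcal M_{i'}$, the matrix $Z_p=\hat{\mathcal M}_i-\hat{\mathcal M}_{i'}$ equals $\mathcal E_i-\mathcal E_{i'}$. Let $\xi_p=Z_p(1,1)-Z_p(2,1)$. Let $B$ be the matrix whose row $p$ lists the entries of $Z_p$ outside the cells $(1,1)$, $(2,1)$ and $(h,h)$ for $2\le h<k$.

With probability at least 0.95,
$$|\mathcal E|\lesssim N^{-1/2}=\delta\rho,\qquad \sum_p|\xi_p|\gtrsim\sqrt{d/N},\qquad \|B\|_{\rm op}\lesssim\sqrt{\frac{\log d}{dN}}. \tag{5}$$
The first bound is Markov's inequality.

For the second, $N\xi_p$ is a sum of $N$ independent centered $\{0,\pm1\}$ variables of variance $\asymp1/d$. Comparing its second and fourth moments gives $\mathbb E|\xi_p|\gtrsim(dN)^{-1/2}$. One sample changes $\sum_p|\xi_p|$ by at most $2/N$, so this sum has variance $O(1/N)$ by the Efron–Stein inequality. Chebyshev's inequality finishes the bound.

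For the third, $B$ is a sum of independent centered matrices of norm at most $1/N$. Only state 0 contributes, so there are $O(d^2)$ nonzero columns, and both $\mathbb EBB^\top$ and $\mathbb EB^\top B$ have norm $O(1/(dN))$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives $\mathbb E\|B\|_{\rm op}\lesssim\sqrt{\log d/(dN)}+\log d/N$. Now apply Markov's inequality.

Assume (5), and suppose for a contradiction that a refined solution has $\|\mathcal Q-\mathcal M\|_1\le\gamma^4\delta$.

Model (3) has duals with $\|\phi_h^t\|_\infty\lesssim1$ and $|\phi_h^t||u_h^t|\lesssim1$. In view 1, take $\phi_h=2\cdot\mathbf 1_{I_h}$. In views 2 and 3, take $\phi_0=\mathbf 1_L/(1-\gamma d^{-1/2})$ and $\phi_h=\psi_h-\langle\psi_h,u\rangle\phi_0$ for $h\ge1$. Here the $\psi_h$ are supported on frequent symbols and are dual to the columns $h\ge1$. Lemma 8 gives
$$|m_h-w_h|+\|y_h^t-u_h^t\|_1\lesssim\gamma^4\delta, \tag{6}$$
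so Lemma 10 applies.

**Step 2: from $\ell_1$ to Euclidean closeness.** We show that
$$|\tau|\lesssim\rho^2,\qquad |y_h^t-u_h^t|\lesssim\gamma|u_h^t|\quad\text{for all }h,t. \tag{7}$$
By (6), for $h\ge1$ we have $|Y_h|\asymp1$ and $\langle Y_h,Y_0\rangle\le\|y_0^2\|_\infty\lesssim\gamma^4$.

Suppose $\tau<0$. Choose $i\in I_\emptyset$ with $y_0^1(i)\lesssim\gamma^4/d$. Here $\mathcal R_i=-\mathcal Q_i$, so (4) and nonnegativity give $y_h^1(i)\lesssim|\tau|$ for $h\ge1$. For $h=0$, (4) gives
$$|\tau|/2\le\langle\mathcal Q_i,Y_0\rangle\lesssim\gamma^4|Y_0|^2/d+\gamma^4|\tau|.$$
Thus, whatever the sign of $\tau$, we have $\tau\ge-C\gamma^4|Y_0|^2/d$.

By (5), (6) and averaging, some $i\in I_0$ has both $y_0^1(i)\ge(1-C\gamma^4)/(2d)$ and $|\mathcal E_i|\lesssim\delta/d^2$. For this symbol, $|\mathcal M_i|=w_0|u|^2/(2d)$, where $|u|^2\le(1+\gamma^2)/d$. Equality in (4) gives
$$(1-C\gamma^4)\frac{w_0}{2d}|Y_0|^2+\tau_0\le(1+C\gamma^2)\frac{w_0}{2d^2}|Y_0|. \tag{8}$$
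Hence $|Y_0|\le(1+C\gamma^2)/d$ and $-C\gamma^4\rho^2\le\tau\le C\rho^2$.

Let $\pi$ be a uniform distribution, and let $y$ be a probability vector with mass at least $1-C\gamma^2$ on its support. Expanding the square gives
$$|y-\pi|^2\le|y|^2-(1-2C\gamma^2)|\pi|^2. \tag{9}$$
In particular $|y_0^t|^2\ge(1-C\gamma^2)/d$ for $t=2,3$. The bound on $|Y_0|$ then gives $|y_0^t|^2\le(1+C\gamma^2)/d$. By (9), $|y_0^t-f|\lesssim\gamma/\sqrt d$, which proves (7) for these two columns.

Next repeat the derivation of (8) in view 2, at a symbol of $L$ chosen by the same averaging. The role of $Y_0$ is played by $X_0=y_0^1\otimes y_0^3$. Since $|X_0|\gtrsim1/d$, we have $\tau_0\ge-C\gamma^4|X_0|^2/d$, and we obtain $|X_0|\le(1+C\gamma^2)|u_0^1||u|$. So $|y_0^1|\le(1+C\gamma^2)|u_0^1|$, and (9) proves (7) for $y_0^1$.

For $h\ge1$, (4) gives $y_h^1(i)\lesssim|\hat{\mathcal M}_i|+|\tau|\lesssim1/d$ for every $i$. With (6), this yields $|y_h^1-u_h^1|^2\lesssim\gamma^4/d$. The remaining true columns have length $\asymp1$, so (6) suffices for them.

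**Step 3: a sharper Euclidean bound.** Rescale the columns as
$$z_h^t=y_h^t/\langle\phi_h^t,y_h^t\rangle=u_h^t+g_h^t,\qquad \mathcal Q=\sum_hc_h\mathcal Z_h,\qquad \mathcal Z_h=z_h^1\otimes z_h^2\otimes z_h^3.$$
Then $\langle\phi_h^t,g_h^t\rangle=0$, $|g_h^t|\lesssim\gamma|u_h^t|$, and
$$|c_h-w_h|+\|g_h^t\|_1\lesssim\gamma^4\delta. \tag{10}$$
Let $\mathcal T_h=u_h^1\otimes u_h^2\otimes u_h^3$. A superscript $(t)$ means that the factor in view $t$ is replaced by $g_h^t$. Define
$$\Delta=\sum_h|\mathcal T_h|\Big(|c_h-w_h|+\sum_t\frac{|g_h^t|}{|u_h^t|}\Big),$$
$$\mathcal L=\sum_h\Big((c_h-w_h)\mathcal T_h+w_h\sum_t\mathcal T_h^{(t)}\Big),\qquad \mathcal D=\sum_h\Big((c_h-w_h)\mathcal Z_h+c_h\sum_t\mathcal Z_h^{(t)}\Big).$$
Expanding the products shows that both $\mathcal Q-\mathcal M$ and $\mathcal D$ are within $O(\gamma\Delta)$ of $\mathcal L$.

Contracting $\mathcal L$ with the duals of state $h$ in the two views other than $t$ leaves exactly $(c_h-w_h)u_h^t+w_hg_h^t$. Applying $\phi_h^t$ then isolates $c_h-w_h$. The Euclidean bounds on the duals therefore give $|\mathcal L|\asymp\Delta$. For small $\gamma$, it follows that $\langle\mathcal Q-\mathcal M,\mathcal D\rangle\gtrsim\Delta^2$.

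By definition, $\langle\mathcal R,\mathcal Z_h\rangle$ is $\tau_h$ times the sum of the entries of $\mathcal Z_h$. Since $u_h^t\ge0$, (4) shows that $\langle\mathcal R,\mathcal Z_h^{(t)}\rangle$ is at least $\tau_h$ times the sum of the entries of $\mathcal Z_h^{(t)}$. By (7) and (10), $\langle\mathcal R,\mathcal D\rangle\ge-C\gamma^4\rho^2$.

As $\mathcal Q-\mathcal M=\mathcal E-\mathcal R$, we get $\Delta^2\lesssim\delta\rho\Delta+\gamma^4\rho^2$, so $\Delta\lesssim\gamma^2\rho$. Now $|\mathcal T_0|\asymp\rho$, and $|\mathcal T_h|\asymp d^{-1/2}$ for $h\ge1$. Hence, for $t=2,3$,
$$|g_0^t|\lesssim\gamma^2/\sqrt d,\qquad |g_h^t|\lesssim1/d\quad(h\ge1). \tag{11}$$

**Step 4: amplification of the noise.** Let $V_h=z_h^2\otimes z_h^3$, and let $\Gamma$ be the component of $V_0$ orthogonal to $V_1,\dots,V_{k-1}$. Let $\Gamma^*$ be the component of $V_0$ orthogonal to the matrices $u_h^2\otimes u_h^3$, $h\ge1$. These matrices are mutually orthogonal and have length $\asymp1$. By (11),
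$$|\Gamma|,\,|\Gamma^*|\lesssim1/d,\qquad |\Gamma-\Gamma^*|\lesssim1/d^2.$$
The matrix $\Gamma^*$ vanishes at $(h,h)$ for $2\le h<k$, and
$$\Gamma^*(1,1)=-\Gamma^*(2,1)=\kappa:=\tfrac12\big(z_0^2(1)-z_0^2(2)\big)z_0^3(1)\gtrsim\gamma^2/d .$$

Call a pair $p=(i,i')$ *good* if every $y_h^1$ is positive at both symbols. By (6), only $O(\gamma^4d)$ pairs are not good. By Cauchy–Schwarz, they contribute $O(\gamma^2\sqrt{d/N})$ to $\sum_p|\xi_p|$. So the good pairs still contribute $\gtrsim\sqrt{d/N}$.

For a good pair, (4) makes $\mathcal R_i-\mathcal R_{i'}$ orthogonal to every $V_h$, and hence to $\Gamma$. Since $u_0^1$ is constant on $J$,
$$c_0\big(g_0^1(i)-g_0^1(i')\big)|\Gamma|^2=\langle Z_p,\Gamma\rangle=\kappa\xi_p+(B\Gamma^*)_p+\langle Z_p,\Gamma-\Gamma^*\rangle ,$$
where in $B\Gamma^*$ we restrict $\Gamma^*$ to the cells that index $B$. Sum absolute values over the good pairs and use (5):
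$$\frac{\|g_0^1\|_1}{d^2}\ge\frac{c\gamma^2}{d}\sqrt{\frac dN}-\frac Cd\sqrt{\frac{\log d}{N}} .$$
For large $d$ this gives $\|g_0^1\|_1\gtrsim\gamma^2\delta$, which contradicts (10) when $\gamma$ is small. □

### A.4 Proof of Proposition 5

By Lemma 8, the parametrization has injective derivative at a regular model, and all nearby model tensors come from nearby parameters. So the class is a smooth manifold near $\mathcal M$, and its nearest point map has derivative $\Pi$ at $\mathcal M$. The delta method gives $\sqrt N(\mathcal Q_N-\mathcal M)\Rightarrow\Pi\mathcal G$. Expectations converge because $|\mathcal Q_N-\mathcal M|_W\le2|\mathcal E|_W$.

For $W=I$, use $\|\Pi\mathcal G\|_1\le n^{3/2}|\mathcal G|$. For $W=\operatorname{diag}(\mathcal M)^{-1}$, we have $\|x\|_1\le|x|_W$, and $W^{1/2}\mathcal G$ has covariance at most $I$. Thus $\mathbb E|\Pi\mathcal G|_W^2\le\operatorname{rank}\Pi\le3kn$. □

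### A.5 Proof of Theorem 6

Assume $\epsilon\le1$, and scale $W$ so that $I\preceq W\preceq n^BI$. Put
$$r=\lfloor\sqrt{k-1}\rfloor-1,\qquad m=r^2n,\qquad \alpha=\epsilon/8,\qquad \Lambda=n^\alpha,\qquad s_*=\lceil2/\alpha\rceil .$$
Thus $(r+1)^2<k\le(r+2)^2$. All $o(1)$ terms refer to $n\to\infty$ with $k,B,\epsilon$ fixed, and are uniform in $W$.

For $x>0$, let $\#(X;x)$ count the singular values of $X$ that are at least $x$. We repeatedly use $\#(X;x)\le|X|^2/x^2$ and Weyl's inequalities
$$\#(X+Y;x+y)\le\#(X;x)+\#(Y;y),\qquad \#(XY;xy)\le\#(X;x)+\#(Y;y).$$

**Step 1: random frames.** Fix linearly independent probability vectors $x_{ab}\in\mathbb R^n$, $0\le a,b\le r$, with span $\mathscr X$. Let
$$\mathscr N=\mathscr X\otimes\mathbb R^n\otimes\mathbf 1+\mathscr X\otimes\mathbf 1\otimes\mathbb R^n .$$
Let $H$ be the $W$-orthogonal complement of $\mathscr N$, and let $[\cdot]$ be the $W$-orthogonal projection onto $H$. We give $H$ the $W$ inner product, and take adjoints and singular values accordingly.

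For $r$-tuples $g,g'$ of vectors in $\mathbb R^n$, define the *frame* $X(g,g'):\mathbb R^m\to H$ by
$$e_{iab}\mapsto[e_i\otimes g_a\otimes g'_b],\qquad 1\le i\le n,\quad 1\le a,b\le r.$$
A *random tuple of level $s$* is drawn as follows. Include each symbol in a set $S$ independently with probability $p=\Lambda^{-s}$. Then set $g_a(j)=p^{-1/2}\xi_{aj}1[j\in S]$, with independent uniform signs $\xi_{aj}$. For independent tuples of levels $s,s'\in\{0,\dots,s_*\}$, let
$$\nu_{s,s'}(\beta)=\mathbb E\,\#(X(g,g');\beta).$$

We also need a map that reads off frame coefficients. Let $f=\sigma+g$, where $\sigma$ has level 0 and $g$ is either zero or an independent random tuple. The matrix of inner products between $(\mathbf 1,\sigma_1,\dots,\sigma_r)$ and $(\mathbf 1,f_1,\dots,f_r)$ is $nI$ plus entries of second moment at most $2n$. So, with probability $1-o(1)$, there are vectors $\phi_a\perp\mathbf 1$ with $\langle\phi_a,f_b\rangle=1[a=b]$ and $\|\phi_a\|_\infty\le2/n$.

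Given such vectors for $f$ and $f'$, define $(\Phi x)_{iab}=\langle x,e_i\otimes\phi_a\otimes\phi'_b\rangle$. For large $n$,
$$\Phi\mathscr N=0,\quad \Phi(e_i\otimes f_a\otimes f'_b)=e_{iab},\quad \|\Phi x\|_1\le\frac{4r^2}{n^2}\|x\|_1,\quad |\Phi x|\le|x|_W. \tag{12}$$
Taking $g=g'=0$ shows that $\nu_{0,0}(1)\ge m/2$. On the other hand, a frame of levels $s,s'$ always has operator norm at most $n^{B/2}\,rn\,\Lambda^{s_*}\le n^{B/2+4}$.

**Step 2: choice of scale.** Let $K=10^4$, and define $A$ by $e^{A\alpha}=10^3K^{2s_*}$. Choose $(s,s',\beta)$ to maximize
$$\nu_{s,s'}(\beta)\,\beta^{A/\log n}\,K^{s+s'},$$
and put $\nu=\nu_{s,s'}(\beta)$. The maximum exists because the frames have finitely many possible singular values.

Comparison with $(0,0,1)$ gives
$$\nu\ge c_1m,\qquad c_1=\tfrac12e^{-A(B/2+4)}K^{-2s_*}. \tag{13}$$
The constant $c_1$ does not depend on $r$. We choose $k_0$ so that $r\ge210/c_1$.

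Since $\Lambda^{A/\log n}=e^{A\alpha}$, maximality also gives
$$\nu_{t,t'}(\Lambda\beta)\le\nu/1000\quad\text{for all levels }t,t'. \tag{14}$$
A tuple of level $s_*$ is nonzero with probability at most $1/n$, so (13) forces $s,s'<s_*$. Hence, for any fixed $c>0$ and large $n$,
$$\nu_{s+1,s'}(c\beta)<\nu/8000,\qquad \nu_{s,s'+1}(c\beta)<\nu/8000. \tag{15}$$

**Step 3: the frame is aligned with the noise.** Draw $g,g'$ at levels $s,s'$, with supports $S,S'$ and inclusion probabilities $p,p'$. Put $X=X(g,g')$. For tensors $x$ supported on the block $\mathsf B=\{1,\dots,n\}\times S\times S'$, with the Euclidean norm, define
$$Zx=(pp')^{-1/2}[x].$$
Then $\mathbb E[XX^\top\mid S,S']=r^2ZZ^\top$. We claim that
$$\mathbb E\,\#(X^\top Z;\ \beta^2\Lambda^{-4}/2)\ge\nu/2. \tag{16}$$

Let $P$ project onto the eigenspaces of $ZZ^\top$ with eigenvalue below $\beta^2\Lambda^{-8}$, and put $Y=PX$. It suffices to show that $\mathbb E\,\#(Y;\beta/2)\le\nu/2$. Indeed, this gives $\mathbb E\,\#((I-P)X;\beta/2)\ge\nu/2$, and $|Z^\top y|\ge\beta\Lambda^{-4}|(I-P)y|_W$ for all $y\in H$.

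*Rescaling.* Condition on $S,S',g'$, and write $Y=\sum_\mu\xi_\mu Y_\mu$, where $\mu=(a,j)$ indexes the signs of $g$. Put $b=\beta/10$ and $\theta=b/\Lambda$. We use a regularized form of operator scaling (cf. Gurvits, 2004). By Brouwer's theorem, there are $0\prec D\preceq I$ on $\mathbb R^m$ and $0\prec E\preceq I$ on $H$ with
$$D=\Big(I+b^{-2}\sum_\mu Y_\mu^\top EY_\mu\Big)^{-1},\qquad E=\Big(I+\theta^{-2}\sum_\mu Y_\mu DY_\mu^\top\Big)^{-1}.$$
The operators $\tilde Y_\mu=E^{1/2}Y_\mu D^{1/2}$ then satisfy
$$\Gamma:=\sum_\mu\tilde Y_\mu^\top\tilde Y_\mu=b^2(I-D),\qquad \sum_\mu\tilde Y_\mu\tilde Y_\mu^\top=\theta^2(I-E). \tag{17}$$
Take traces in (17), and average $I-E\preceq\theta^{-2}\sum_\mu Y_\mu Y_\mu^\top$ over the signs of $g'$. This gives
$$\operatorname{tr}(I-E)\le\Lambda^2m,\qquad \mathbb E[I-E\mid S,S']\preceq100r^2\Lambda^{-6}I. \tag{18}$$

*Thinning.* Let $\chi=\mathbb E\operatorname{tr}(I-D)$. We show that $\chi\le\nu/1000$. Take independent Bernoulli variables $\delta_j$ of mean $1/\Lambda$, and set
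$$Y'=\sqrt\Lambda\sum_{\mu=(a,j)}\delta_j\xi_\mu\tilde Y_\mu .$$
Then $Y'=E^{1/2}PX'D^{1/2}$, where $X'$ is a frame of levels $(s+1,s')$. So the singular values of $X'$ dominate those of $Y'$. Also $\mathbb E|Y'|^2=b^2\chi$.

In the conditional expectation of $\operatorname{tr}((Y'^\top Y')^2)$, the four indices must form pairs, and there are three pairings.

- The terms $\operatorname{tr}(\tilde Y_\mu^\top\tilde Y_\mu\tilde Y_\kappa^\top\tilde Y_\kappa)$ have weight $\Lambda$ if $\mu$ and $\kappa$ share their symbol, and weight 1 otherwise. Since $\|\tilde Y_\kappa\|_{\rm op}\le\theta$, they total at most $(b^2+r\Lambda\theta^2)\operatorname{tr}\Gamma$.
- Each of the other two pairings contributes at most $\Lambda\sum_{\mu,\kappa}|\tilde Y_\mu^\top\tilde Y_\kappa|^2\le\Lambda\theta^2\operatorname{tr}\Gamma$, by (17).

For $\Lambda\ge r+2$ we obtain $\mathbb E\operatorname{tr}((Y'^\top Y')^2)\le2b^4\chi$.

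Eigenvalues of $Y'^\top Y'$ below $b^2\chi/(2m)$ supply at most half of its expected trace. Cauchy–Schwarz on the others gives
$$\nu_{s+1,s'}\big(b\sqrt{\chi/(2m)}\big)\ge\chi/8 .$$
If $\chi>\nu/1000$, then by (13) the argument on the left is at least a fixed multiple of $\beta$, which contradicts (15). So $\chi\le\nu/1000$, and
$$\mathbb E\,\#(EY;2b)\le\mathbb E\,\#(E^{1/2}YD^{1/2};b)+\mathbb E\,\#(D^{-1/2};2)\le\chi+\tfrac43\chi\le\frac{3\nu}{1000}. \tag{19}$$

*Combining the views.* Exchanging the roles of $g$ and $g'$ gives an operator $E'$ that also satisfies (18) and (19). Given $S,S'$, the operator $E$ depends only on $g'$ and $E'$ only on $g$, so they are conditionally independent. For $R=(I-E)(I-E')$, (18) gives
$$\mathbb E|R|^2\le\mathbb E\operatorname{tr}\big((I-E)(I-E')\big)\le100r^2\Lambda^{-4}m.$$
Hence $\mathbb E\,\#(R;1/(10\Lambda))=o(m)$. With (14), this yields $\mathbb E\,\#(RY;b)\le\nu/1000+o(m)$.

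Finally, $Y=EY+(I-E)E'Y+RY$. So $\mathbb E\,\#(Y;5b)\le7\nu/1000+o(m)\le\nu/2$, which proves (16).

**Step 4: large regression coefficients.** Draw independent level-0 tuples $\sigma,\sigma'$. Put $f=\sigma+g$, $f'=\sigma'+g'$ and $F=X(f,f')$. By bilinearity and (14),
$$\mathbb E\,\#(F;4\Lambda\beta)\le4\nu/1000.$$
The frame $X$ is a signed average of the four frames $X(\sigma\pm g,\sigma'\pm g')$. Each of them has the same joint law with $Z$ as $F$ does. So (16) gives
$$\mathbb E\,\#(F^\top Z;\ \beta^2\Lambda^{-4}/2)\ge\nu/8.$$

With probability $1-o(1)$, the map $\Phi$ in (12) exists, $|S|\le\Lambda np$, and $|S'|\le\Lambda np'$. All counts are at most $m$. We can therefore fix an outcome with these three properties for which
$$\#(F^\top Z;\ \beta^2\Lambda^{-4}/2)-\#(F;4\Lambda\beta)\ge\nu/10.$$
In particular, $\mathsf B$ is nonempty.

Let $T_0=\mathscr N\oplus\operatorname{span}\{e_i\otimes f_a\otimes f'_b\}$, and let $\Pi_0$ be the $W$-orthogonal projection onto it. Let $\iota$ be $(pp')^{-1/2}$ times the inclusion of the tensors supported on $\mathsf B$. The normal equations for $\Pi_0$ read
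$$F^\top F\;\Phi\Pi_0\iota=F^\top Z.$$
Weyl's product inequality and (13) give
$$\#(\Phi\Pi_0\iota;\ \Lambda^{-6}/32)\ge\nu/10\ge21rn. \tag{20}$$

**Step 5: the model.** Put $f_0=f'_0=0$. For small $t>0$ and $0\le a,b\le r$, create a state whose three columns are proportional to
$$x_{ab},\qquad \mathbf 1+tf_a,\qquad \mathbf 1+tf'_b.$$
Add a state of weight $1/2$ that is uniform on $\mathsf B$. Add arbitrary fixed states to reach $k$, and divide the remaining weight equally.

Let $\hat T_t$ be the span of all tensors obtained by replacing one factor of one state by an arbitrary vector. It has dimension at most $3kn$. It contains every $e_i\otimes f_a\otimes f'_b$, as one sees by combining the states $(a,b)$, $(a,0)$, $(0,b)$ and $(0,0)$. Every element of $\mathscr N$ is a limit of elements of $\hat T_t$ as $t\to0$.

Regular models are dense. Perturb each of our models to a regular one, by an amount tending to zero so quickly that every element of $T_0$ remains such a limit. At a regular model, the tangent space is the zero-sum hyperplane of $\hat T_t$.

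Pass to a subsequence along which the spaces and the distributions converge. The limit of $\hat T_t$ contains $T_0$, which has dimension $(r+1)^2(2n-1)+r^2n$. So the limit $\Pi$ of the tangent projections satisfies
$$\operatorname{rank}(\Pi-\Pi_0)\le3(r+2)^2n-\dim T_0+1\le19rn.$$
Let $P_{\mathsf B}$ be the Euclidean projection onto zero-sum tensors supported on $\mathsf B$. By (20), the matrix $\Phi\Pi P_{\mathsf B}$ has at least $n$ singular values of size at least $\sqrt{pp'}\,\Lambda^{-6}/32$.

The limiting distribution is at least half the uniform distribution on $\mathsf B$. Its Gaussian tensor $\mathcal G$ therefore has covariance at least $P_{\mathsf B}/(2|\mathsf B|)$, where $|\mathsf B|\le\Lambda^2n^3pp'$. The expected $\ell_1$ norm of a centered Gaussian vector is $\sqrt{2/\pi}$ times the sum of its standard deviations. The sum of the row lengths of a matrix is at least the sum of its singular values. Hence
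$$\mathbb E\|\Phi\Pi\mathcal G\|_1\gtrsim|\mathsf B|^{-1/2}\cdot n\sqrt{pp'}\,\Lambda^{-6}\ge n^{-1/2}\Lambda^{-7}.$$
By (12), $\mathbb E\|\Pi\mathcal G\|_1\gtrsim n^{3/2}\Lambda^{-7}$. So $\mathbb E\|\Pi\mathcal G\|_1\ge2n^{3/2-\epsilon}$ for large $n$. This expectation is the limit of the risks of the regular models in our subsequence, so one of them proves the theorem. □

### A.6 Proof of Theorem 7

Name the symbols $\pm1,\dots,\pm n/2$. For $j\ge2$, define
$$p(\pm1)=\tfrac14,\qquad p(\pm j)=\tfrac1{2(n-2)},\qquad q(\pm1)=\pm\tfrac1{4\sqrt n},\qquad q(\pm j)=\pm\tfrac12p(j).$$
Then $p$ is even, $q$ is odd, $|q|^2\asymp1/n$ and $\|q\|_1\asymp1$. The HMM has emission vectors $p\pm q$, switching probability $1/4$, and a uniform initial state.

Conditioning on the middle state gives a regular three-view model. Near it, the HMM parameters are smooth functions of the three-view parameters, through $O=U^2$, $T=O^+U^3$ and $\pi=T^{-1}w$ (Anandkumar et al., 2014). So the formula of Proposition 5 applies to both model classes.

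*Tangent vectors.* Encode the hidden state by a variable $X$ of mean 0, variance 1 and third moment $\kappa$. Write the conditional law of view $t$ as $p_t+Xq_t$. Every nearby model in either class has the form
$$p_1\otimes p_2\otimes p_3+q_1\otimes q_2\otimes p_3+q_1\otimes p_2\otimes q_3+p_1\otimes q_2\otimes q_3+\kappa\,q_1\otimes q_2\otimes q_3. \tag{21}$$
At $\mathcal M$ we have $p_t=p$, $q_2=q$, $q_1=q_3=q/2$ and $\kappa=0$. Each tangent vector is the derivative of (21) in some direction $(\dot p_t,\dot q_t,\dot\kappa)$, where $\dot p_t$ and $\dot q_t$ sum to zero.

The tensor $\mathcal T=q^{\otimes3}$ is tangent to both classes. To see this, vary the stationary law of a stationary chain while keeping its second eigenvalue at $1/2$, and use emissions $p+Xq$. Two-state chains are reversible, so only $\kappa$ changes in (21), and it changes at a nonzero rate.

*One noise direction.* Let $a=e_1-e_{-1}$, $\mathcal F=a^{\otimes3}$, $\mathcal S=\Pi\mathcal F$ and $\mu=\|\mathcal S\|_1$. The eight cells of $\{\pm1\}^3$ have probability $\gtrsim1$, and $\mathcal F$ sums to zero. So the covariance of $\mathcal G$ dominates $c\mathcal F\mathcal F^\top$, and the risk is $\gtrsim\mu$.

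The space $\mathscr V=(\mathbf 1^\perp)^{\otimes3}$ is an absolutely irreducible representation of the relabeling group, and it occurs once in $\mathbb R^{n\times n\times n}$. By Schur's lemma, $W=\omega I$ on $\mathscr V$ for some $\omega>0$, and $W$ preserves $\mathscr V^\perp$. Both $\mathcal F$ and $\mathcal T$ lie in $\mathscr V$. Hence
$$\omega\langle\mathcal S,\mathcal F\rangle=|\mathcal S|_W^2\ge\omega\frac{\langle\mathcal F,\mathcal T\rangle^2}{|\mathcal T|^2}\gtrsim\omega. \tag{22}$$
Also $|\mathcal S|_W^2\le|\mathcal F|_W^2=8\omega$, so the component of $\mathcal S$ in $\mathscr V$ has length $O(1)$.

*Testing $\mathcal S$.* Write $\mathcal S$ as a derivative of (21). Let $\sigma=\operatorname{sign}(q)$ and $b=e_1+e_{-1}-e_2-e_{-2}$. Odd vectors are orthogonal to $p$, and even vectors to $q$. Moreover, $\langle b,p\rangle\asymp1$ and $\langle a,q\rangle\asymp n^{-1/2}$. We obtain the following bounds in turn.

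1. The marginals of $\mathcal S$ are the $\dot p_t$, so $\|\dot p_t\|_1\le\mu$.
2. Pairing $\mathcal S$ with $\sigma^{\otimes3}$ gives $|\dot\kappa|\lesssim\mu$.
3. Pairing it with $\sigma\otimes b\otimes\mathbf 1$ gives $\langle\dot p_1,\sigma\rangle\langle p,b\rangle+\|q_1\|_1\langle\dot q_2,b\rangle$. Permuting the views, $|\langle\dot q_t,b\rangle|\lesssim\mu$ for every $t$.
4. Pairing it with $a\otimes b\otimes b\in\mathscr V$ gives
$$\langle\dot p_1,a\rangle\langle p,b\rangle^2+\langle q_1,a\rangle\langle p,b\rangle\langle\dot q_2+\dot q_3,b\rangle=O(1).$$
Permuting the views, $|\langle\dot p_t,a\rangle|\lesssim1+\mu/\sqrt n$ for every $t$.

Terms containing a factor $p$ are orthogonal to $\mathcal F$. By (22),
$$1\lesssim\langle\mathcal S,\mathcal F\rangle\lesssim\frac1n\sum_t|\langle\dot p_t,a\rangle|+\frac{|\dot\kappa|}{n^{3/2}}\lesssim\frac1n+\frac{\mu}{n^{3/2}} .$$
Thus $\mu\gtrsim n^{3/2}$ for large $n$. □
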